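\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Periodic Event-triggered Control Beyond Globally Lipschitz Systems: A Sharp Rank Condition on Incremental Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global designs for periodic event-triggered control (PETC) usually require the dissipation of the closed loop to dominate the squared growth rate of the sampling error. This paper relaxes that requirement by a two-point inequality. The resulting input-to-state stability (ISS) theorem contains the state and output feedback theorems of Xu, Tahir and A\c{c}\i kme\c{s}e, with the same periods and triggering functions. It also covers a plant for which neither their assumption nor the usual emulation assumptions can hold. For incrementally quadratic systems, their linear matrix inequalities (LMIs) are shown to force global Lipschitz continuity. A rank associated with the multiplier, called the defect, determines when this restriction can be removed. For defect at most one and linear feedback, the continuous-time design LMIs alone guarantee a state feedback or observer-based PETC implementation that is globally exponentially ISS, uniformly over all locally Lipschitz nonlinearities with that multiplier. The state feedback design is explicit. For every admissible multiplier of defect at least two, there is a continuous-time design that no sampling period and no triggering function can implement stably.
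\end{abstract}

\section{Introduction}

Event-triggered control saves communication by transmitting a signal only when its held copy is no longer accurate enough \cite{tabuada}. In periodic event-triggered control (PETC), this decision is made on a fixed time grid, so that it can be taken by a digital device and transmissions cannot accumulate \cite{heemels}. For a nonlinear plant, a fixed grid raises a basic difficulty: the state may move arbitrarily fast relative to its size, while one sampling period has to serve all initial conditions.

Several approaches to nonlinear PETC are available: \cite{wang} proved input-to-state stability (ISS) of decentralized loops in the emulation framework of \cite{carnevale}; \cite{yu,scheres} treated delays and multi-agent systems in that framework; \cite{borgers} redesigned continuously monitored triggering rules by overapproximation; \cite{borri} obtained semiglobal practical stability by observer-based feedback; \cite{etienne} considered Lipschitz systems with impulsive observers. Without event-triggering, \cite{kk1,kk2} gave global sampled-data controllers and observers that apply to certain non-Lipschitz systems. Incrementally quadratic systems \cite{ac} include the monotone nonlinearities of \cite{arcak}. For these systems, \cite{xac} designed observer-based controllers and proved input-to-state practical stability under event-triggering with a dwell time. The closest work is \cite{xta}, which proved ISS under state and output feedback PETC from a clock-dependent Lyapunov inequality, and expressed that inequality by linear matrix inequalities (LMIs) for incrementally quadratic plants. In \cite{wang,scheres,xta}, the decay of a Lyapunov function must pay for the squared growth rate of the sampling error. As shown below, this confines the LMIs of \cite{xta} to globally Lipschitz plants.

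This paper bounds the sampling error by the energy dissipated over two consecutive periods and, when an observer is present, by the length of the trajectory. There are three contributions. (i) Theorem \ref{thm1} is an ISS theorem for general nonlinear systems that contains Theorems 1 and 2 of \cite{xta}. Example \ref{ex1} shows that its hypothesis is strictly weaker. (ii) For multipliers whose blocks have \emph{defect} at most one and for globally Lipschitz feedback laws, the continuous-time LMIs are sufficient for global exponential ISS under PETC, with no growth condition on the plant nonlinearity. Theorem \ref{thm2} gives an explicit state feedback design. Theorem \ref{thm3} proves existence of an observer-based design under two structural conditions, both automatic for one block and linear feedback. It allows the held measurement to enter the nonlinearity of the observer. (iii) Theorem \ref{thm4} shows that these conclusions fail for every admissible multiplier of defect at least two. Thus the LMIs of \cite{xta} address defect zero, defect one can be handled as well, and no larger defect can be handled for the whole class.

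\emph{Notation.} The 2-norm is $\|\cdot\|$, the 1-norm and its induced norm are $\|\cdot\|_1$, and $\|z\|_Q^2=z^\top Qz$ for $Q\succeq0$. The supremum of $\|w\|$ on an interval $I$ is $\|w\|_I$. Disturbances are measurable and locally bounded. Held signals are left-continuous. Differential relations along solutions hold almost everywhere.

\section{Problem Statement}

Consider the plant $\dot x=f(x,u,w)$ with disturbance $w$, and the sampling times $t_k=kh$, $h>0$. A subscript $c$ denotes the last transmitted value of a signal. The two configurations are those of \cite{xta}:
\begin{itemize}
\item[(a)] state feedback, $u=k(x_c)$;
\item[(b)] observer-based feedback from an output $y$, $\dot{\hat x}=\varphi(\hat x,u,y_c)$ and $u=k(\hat x_c)$, where $y$ and $\hat x$ are triggered separately.
\end{itemize}
Put $\xi=x$ in (a), and $\xi=(x,\hat e)$ with $\hat e=x-\hat x$ in (b). Let $v_i=g_i(\xi)$, $i=1,\dots,m$, be the transmitted signals, let $g=(g_1,\dots,g_m)$, and let $e_i=v_i-v_{i,c}$. Both closed loops are impulsive systems of the form
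\begin{align}
&\dot\xi=F(\xi,e,w),\qquad \dot e=G(\xi,e,w):=\nabla g(\xi)F(\xi,e,w),\qquad t\in(t_k,t_{k+1}],\label{flow}\\
&e_i(t_k^+)=\begin{cases}0,&\Gamma_i(v_i(t_k),e_i(t_k))\ge0,\\ e_i(t_k),&\text{otherwise}.\end{cases}\label{jump}
\end{align}
Here $\xi$ does not jump, $F$ is continuous and $g$ is $C^1$. The clock is $\tau=t-t_k$ on $(t_k,t_{k+1}]$. All channels transmit at $t_0=0$, although Theorem \ref{thm1} allows any $e(0^+)$.

\begin{definition}
System \eqref{flow}--\eqref{jump} is \emph{ISS} if all maximal solutions are global and
$\|(\xi,e)(t)\|\le\beta(\|(\xi,e)(0^+)\|,t)+\gamma(\|w\|_{[0,t]})$ for $t>0$, with some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. It is \emph{exponentially ISS} if all maximal solutions are global and, for some $c,\lambda>0$,
\begin{equation}\label{eiss}
\|\xi(t)\|\le c\,\ee^{-\lambda t}\|\xi(0)\|+c\|w\|_{[0,t]},\qquad t\ge0.
\end{equation}
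This property is \emph{uniform} over a class of plants if $c$, $\lambda$, $h$ and the $\Gamma_i$ are the same for the whole class.
\end{definition}

Two problems are studied: \emph{1) Find $h$ and $\Gamma_i$ that render \eqref{flow}--\eqref{jump} ISS when the dissipation does not dominate $\|G\|^2$. 2) Determine the incremental multipliers for which a continuous-time LMI design always has a stable PETC implementation.}

\section{Input-to-state Stabilization Using a Two-point Inequality}

Let $Q\succeq0$ and $\nu\ge0$, and let $D(\xi,e,w)\ge0$ be continuous. The \emph{two-point inequality} requires that, for all $(\xi,e,w)$ and $(\bar\xi,\bar e,\bar w)$,
\begin{equation}\label{two}
2(g(\xi)-g(\bar\xi))^\top QG(\xi,e,w)\le\nu\|g(\xi)-g(\bar\xi)\|_Q^2+D(\xi,e,w)+D(\bar\xi,\bar e,\bar w).
\end{equation}
It holds with $D=\|G\|_Q^2/\nu$ for any $\nu>0$, but $D$ can be much smaller. For $\dot x=-p(x)$ with $p$ scalar and nondecreasing, $p(0)=0$ and $g(x)=x$, it holds with $Q=1$, $\nu=0$ and $D=2xp(x)$, which is the dissipation of $x^2$. The inequality is related to the Brezis--Haraux condition for monotone operators \cite{bh}.

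The next lemma converts \eqref{two} into a bound on the sampling error.

\begin{lemma}\label{lem1}
Suppose that \eqref{two} holds. Along a solution, put $J_k=\int_{t_k}^{t_{k+1}}D\,dt$. Then, for $k\ge1$,
\[
\int_{t_k}^{t_{k+1}}\|e\|_Q^2\,dt\le8h\|e(t_k^+)\|_Q^2+\tfrac87h\,\ee^{2\nu h}(2J_k+5J_{k-1}).
\]
\end{lemma}
\begin{proof}
The signal $v=g(\xi)$ is absolutely continuous across sampling times. For $0\le t-t'\le2h$, \eqref{two} and Gronwall's inequality give
\[
\|v(t)-v(t')\|_Q^2\le\ee^{2\nu h}\Big(\int_{t'}^tD+(t-t')D(t')\Big).
\]
Let $t=t_k+\tau$ with $\tau\in[0,h]$. By Fubini's theorem, the average of the bracket over $t'\in[t_{k-1},t_k]$ is $\int_{t_k}^tD+(1+\tau/h)J_{k-1}$. Averaging the inequality $\|v(t)-v(t_k)\|_Q^2\le2\|v(t)-v(t')\|_Q^2+2\|v(t_k)-v(t')\|_Q^2$ therefore yields
\[
\|v(t)-v(t_k)\|_Q^2\le\ee^{2\nu h}\big(2J_k+(4+2\tau/h)J_{k-1}\big).
\]
Since $e(t)=e(t_k^+)+v(t)-v(t_k)$, one has $\|e(t)\|_Q^2\le8\|e(t_k^+)\|_Q^2+\frac87\|v(t)-v(t_k)\|_Q^2$. Integration over $\tau$ gives the claim.
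\end{proof}

\begin{theorem}\label{thm1}
Consider \eqref{flow}--\eqref{jump}. Let $V_1(\xi)$ be $C^1$, positive definite and radially unbounded. Let $\phi_i:[0,h]\to\R_{\ge0}$ be $C^1$, let $Q=\operatorname{diag}\{Q_1,\dots,Q_m\}\succeq0$, and assume for each $i$ that $Q_i\succ0$ or $\min\phi_i>0$. Put $V=V_1(\xi)+\sum_i\phi_i(\tau)\|e_i\|^2$. Suppose that \eqref{two} holds, and that there are $\alpha,c,d>0$ and functions $W_i\ge0$ such that, for all $\xi,e,w$ and $\tau\in[0,h]$,
\begin{gather}
\dot V\le-\alpha V+d\|w\|^2+\|e\|_Q^2-8h\,\ee^{2(\alpha+\nu)h}D(\xi,e,w),\label{diss}\\
\textstyle\sum_iW_i(g_i(\xi))\le V_1(\xi),\qquad\|g(\xi)\|_Q^2\le cV_1(\xi),\label{comp}
\end{gather}
where $\dot V$ is the derivative along \eqref{flow}. Choose $s\ge0$ with $\rho:=(1+s)\ee^{-\alpha h}<1$, and
\begin{equation}\label{trig}
\Gamma_i(v_i,e_i)=\big(\phi_i(0)-(1+s)\phi_i(h)\big)\|e_i\|^2+8h\,\ee^{\alpha h}\|e_i\|_{Q_i}^2-sW_i(v_i).
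\end{equation}
Then the closed loop is ISS. More precisely,
\begin{equation}\label{est}
V(t)+\|e(t)\|_Q^2\le c_0\rho^{t/h}\big(V_1(\xi(0))+\|e(0^+)\|^2\big)+c_0\|w\|_{[0,t]}^2,\qquad t>0,
\end{equation}
where $c_0$ depends only on $h,\alpha,\nu,c,d,s,Q$ and the $\phi_i$.
\end{theorem}
\begin{proof}
Put $a=\ee^{-\alpha h}$, $b=8h\,\ee^{2(\alpha+\nu)h}$ and $Z_k=V(t_k^+)+8ha^{-1}\|e(t_k^+)\|_Q^2$.

On $(t_k,t_{k+1}]$ one has $e(t)=e(t_k^+)+g(\xi(t))-g(\xi(t_k))$, so \eqref{comp} gives $\|e(t)\|_Q^2\le c_1(Z_k+V(t))$. By \eqref{diss} and Gronwall's inequality,
\begin{equation}\label{inter}
V(t)+\|e(t)\|_Q^2+b\int_{t_k}^tD\le c_2\big(Z_k+\|w\|_{[0,t]}^2\big),
\end{equation}
with constants $c_1,c_2$ of the stated kind. In particular, solutions are global.

At $t_k$, $k\ge1$, a transmitting channel contributes nothing to $Z_k$. A silent channel has $\Gamma_i<0$, so it contributes at most $(1+s)\phi_i(h)\|e_i\|^2+sW_i(v_i)$. By \eqref{comp},
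\begin{equation}\label{zk}
Z_k\le(1+s)V(t_k).
\end{equation}
Integrating \eqref{diss} over one period and applying Lemma \ref{lem1} gives
\[
V(t_{k+1})\le aZ_k+\tfrac17a^2b(2J_k+5J_{k-1})-abJ_k+dh\|w\|_{[0,t_{k+1}]}^2 .
\]
Define $U_k=V(t_k)+\frac57abJ_{k-1}$. Since $\frac27a^2b-ab+\frac57ab\le0$, \eqref{zk} implies
\[
U_{k+1}\le\rho\,U_k+dh\|w\|_{[0,t_{k+1}]}^2,\qquad k\ge1.
\]
Inequality \eqref{inter} with $k=0$ bounds $U_1$. Iterating the recursion and inserting $Z_k\le(1+s)U_k$ in \eqref{inter} proves \eqref{est}. The left side of \eqref{est} is at least $V_1(\xi)+c_3\|e\|^2$ for some $c_3>0$, and $V_1$ lies between two $\mathcal K_\infty$ functions of $\|\xi\|$. Hence the closed loop is ISS.
\end{proof}

\begin{remark}\label{rem1}
Take $Q=0$ and $D=0$, so that \eqref{two} is trivial. Take $\phi_i$ to be $c_i$ times the Riccati solution of \cite{carnevale} that decreases from $\lambda_i^{-1}$ to $\lambda_i$ on $[0,h]$. In the notation of \cite{xta}, let $W_1=c_1V_3$ and $W_2=c_2V_4$. Then \eqref{diss}--\eqref{comp} are the hypotheses of \cite[Theorem 2]{xta}, with differentiability understood as $C^1$. The condition $\rho<1$ is its lower bound on $h$, and \eqref{trig} gives its triggering functions up to positive factors. One channel with $c_1=1$ and $W_1=V_1$ gives \cite[Theorem 1]{xta}. The jump estimate \eqref{zk} follows that paper; the additional freedom is the last two terms of \eqref{diss}.
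\end{remark}

\section{PETC for Incrementally Quadratic Systems}

Let the plant, the feedback law and the observer be
\begin{equation}\label{plant}
\begin{gathered}
\dot x=Ax+Bu+Ep(C_qx)+E_ww,\qquad y=Cx,\qquad k(x)=K_1x+K_2p(C_qx),\\
\dot{\hat x}=A\hat x+Bu+Ep\big(C_q\hat x+L_1(C\hat x-y_c)\big)+L_2(C\hat x-y_c).
\end{gathered}
\end{equation}
The nonlinearity may consist of several blocks, $p(q)=(p_1(q_1),\dots,p_J(q_J))$, where $q_j$ and $p_j$ are vectors. Each block has a quadratic form $\M_j$, its \emph{incremental multiplier} \cite{ac}. Let $\Pc$ be the set of locally Lipschitz $p$ of this form with $p(0)=0$ and
\begin{equation}\label{iqc}
\M_j\big(q_j-\bar q_j,\;p_j(q_j)-p_j(\bar q_j)\big)\ge0\qquad\text{for all }j,\ q_j,\ \bar q_j.
\end{equation}
Write $\M(q,p)=\sum_j\M_j(q_j,p_j)=q^\top M_{11}q+2q^\top M_{12}p+p^\top M_{22}p$. The setting of \cite{xta} is $J=1$. Let $\Pc_\ell$ consist of those $p\in\Pc$ for which $x\mapsto BK_2p(C_qx)$ is globally $\ell$-Lipschitz. For linear feedback ($K_2=0$), $\Pc_\ell=\Pc$.

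Put $\bar A=A+BK_1$, $\bar E=E+BK_2$ and $\tilde C=C_q+L_1C$. The continuous-time conditions for the controller and the observer (cf.\ \cite{ac,arcak,xac}) ask for $P,P_o\succ0$ and $\alpha>0$ such that, for all vectors $x$ and $p$,
\begin{align}
2x^\top P(\bar Ax+\bar Ep)+\M(C_qx,p)&\le-\alpha\|x\|_P^2,\tag{C}\label{C}\\
2x^\top P_o\big((A+L_2C)x+Ep\big)+\M(\tilde Cx,p)&\le-\alpha\|x\|_{P_o}^2.\tag{O}\label{O}
\end{align}
For fixed gains and $\alpha$ these are LMIs, and each forces $M_{22}\preceq0$. A multiplier is called \emph{admissible} if $M_{22}\preceq0$ and $\Pc\ne\emptyset$. This is assumed from now on.

\begin{definition}
Let $\Pi$ be the orthogonal projector onto $\ker M_{22}$, and let $N=M_{12}\Pi=\operatorname{diag}\{N_1,\dots,N_J\}$. The \emph{defect} of the $j$th block is $\operatorname{rank}N_j$.
\end{definition}

Lipschitz and finite-sector multipliers have defect zero. The multiplier $2q^\top p$ of monotone maps on $\R^n$ has defect $n$. Thus a scalar nonlinearity with slope bounded from below, such as $q^3-q$ or $\sinh q$, has a multiplier of defect one.

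Write $p^\circ=(I-\Pi)p$. The vector $\Pi p$ enters \eqref{C} and \eqref{O} linearly, so its coefficients must vanish. The two conditions therefore imply, respectively,
\begin{equation}\label{match}
P\bar E\Pi=-C_q^\top N,\qquad P_oE\Pi=-\tilde C^\top N.
\end{equation}
Fix a block diagonal $S\succeq0$ with $2S\succeq M_{11}-M_{12}M_{22}^\dagger M_{12}^\top$, where $\dagger$ denotes the pseudoinverse. Maximization over $p^\circ$ gives, block by block,
\begin{equation}\label{S}
\M(q,p)\le2q^\top Np+2\|q\|_S^2.
\end{equation}

The LMIs in Theorems 3 and 4 of \cite{xta} state that
\begin{equation}\label{old}
2\xi^\top\hat PF+\alpha\|\xi\|_{\hat P}^2+2\varrho^\top G+\Theta(e,\varrho,w)+\textstyle\sum_i\sigma_i\M(q^i,p^i)\le0
\end{equation}
for all $\xi,e,\varrho,w,p^i$. Here $\hat P\succ0$ and $\Theta$ is a quadratic form. The independent variables $p^i$ replace, in $F$ and $G$, the value $p(C_qx)$ and the increments from it to the values of $p$ used by the controller and the observer. The $q^i$ are the corresponding argument and increments. The $\sigma_i$ are nonnegative in configuration (a) and positive in (b).

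\begin{proposition}\label{prop}
If \eqref{old} holds, then $Ep(C_q\,\cdot)$ and $BK_2p(C_q\,\cdot)$ are globally Lipschitz for every $p\in\Pc$. If all $\sigma_i>0$, then also $E\Pi=BK_2\Pi=0$, the multiplier restricted to the span of the $q^i$ has defect zero, \eqref{C} is feasible, and in configuration (b) \eqref{O} is feasible.
\end{proposition}
\begin{proof}
Each $\Pi p^i$ enters \eqref{old} linearly, so its coefficient vanishes. The terms in $\varrho$ give $\bar E\Pi=BK_2\Pi=0$. The remaining terms then give $\sigma_i(q^i)^\top N=0$. If some $\sigma_i>0$, it follows that $C_q^\top N=0$. Since $M_{22}$ is negative definite on the range of $I-\Pi$, \eqref{iqc} makes $p^\circ(C_q\,\cdot)$ globally Lipschitz. If all $\sigma_i=0$, the whole of each $p^i$ enters linearly, so $\bar E=BK_2=0$. This proves all claims except feasibility.

Setting all variables except $x$ and $p$ to zero gives \eqref{C}, after division by the corresponding $\sigma_i$. In configuration (b), set $e,\varrho,w$ to zero and $x=-\hat P_{11}^{-1}\hat P_{12}\hat e$. Give the plant and controller variables $p^i$ their true values, so that their $\M$-terms are nonnegative. What remains is \eqref{O}, with $P_o$ a positive multiple of $\hat P_{22}-\hat P_{12}^\top\hat P_{11}^{-1}\hat P_{12}$.
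\end{proof}

\subsection{State Feedback PETC Design}

A defect of at most one supplies the two-point inequality through the following lemma.

\begin{lemma}\label{lem2}
Suppose that every block has defect at most one, and let $p\in\Pc$. Then $q^\top Np(q)+\|q\|_S^2\ge0$ and
\[
\bar q^\top Np(q)\le q^\top Np(q)+\bar q^\top Np(\bar q)+3\|q\|_S^2+3\|\bar q\|_S^2\qquad\text{for all }q,\bar q.
\]
\end{lemma}
\begin{proof}
It suffices to treat one block. The first claim follows from \eqref{iqc} and \eqref{S}. Put
\[
X=\bar q^\top Np(q),\quad Y=q^\top Np(\bar q),\quad a=q^\top Np(q),\quad\bar a=\bar q^\top Np(\bar q),\quad\varsigma=\|q\|_S^2+\|\bar q\|_S^2.
\]
By \eqref{iqc} and \eqref{S}, $X+Y\le a+\bar a+2\varsigma$. Since $\operatorname{rank}N\le1$, one has $XY=a\bar a$. Hence $X>0$ implies $(X-a)(X-\bar a)\le2\varsigma X$.

Let $b=a+\|q\|_S^2\ge0$ and $\bar b=\bar a+\|\bar q\|_S^2\ge0$. If $X>b+\bar b+2\varsigma$, then
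$(X-a)(X-\bar a)\ge(X-b)(X-\bar b)\ge X(X-b-\bar b)>2\varsigma X$, a contradiction.
\end{proof}

For independent vectors $x,e,p,\delta,w$, a number $\nu>0$ and $q=C_qx$, define
\[
F=\bar Ax-BK_1e+\bar Ep+\delta+E_ww,\qquad r=F-\bar E\Pi p,\qquad D_0=2q^\top Np+8\|q\|_S^2+\nu^{-1}\|r\|_P^2 .
\]
The variable $\delta$ is omitted if $BK_2=0$.

\begin{theorem}\label{thm2}
Consider \eqref{plant} in configuration (a), with every block of defect at most one, and let $\ell\ge0$. Given $\alpha,\kappa,\nu>0$ and $\vartheta\in(0,1]$, suppose that $P\succ0$, $d>0$ and $\mu\ge0$ satisfy the LMI
\begin{equation}\label{lmi}
2x^\top PF+\alpha\|x\|_P^2-\kappa\|e\|_P^2-d\|w\|^2+\vartheta D_0+(1-\vartheta)\M(q,p)+\mu\big(\ell^2\|e\|^2-\|\delta\|^2\big)\le0
\end{equation}
for all $x,e,p,\delta,w$. Choose $h>0$, $s$ and the triggering function by
\[
8h\kappa\,\ee^{2(\alpha+\nu)h}\le\vartheta,\qquad0\le s<\ee^{\alpha h}-1,\qquad\Gamma(x,e)=8h\kappa\,\ee^{\alpha h}\|e\|_P^2-s\|x\|_P^2.
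\]
Then the closed loop is exponentially ISS, uniformly over $\Pc_\ell$. Moreover, \eqref{lmi} is feasible for some $\alpha,\kappa,\nu,\vartheta$ if and only if \eqref{C} is feasible.
\end{theorem}
\begin{proof}
By \eqref{S}, $D_0\ge\M(q,p)$. Setting $e,\delta,w$ to zero in \eqref{lmi} thus gives \eqref{C}, and hence the first identity in \eqref{match}.

Now substitute $p=p(q)$ and $\delta=BK_2\big(p(C_q(x-e))-p(q)\big)$. Then $F$ is the closed-loop vector field, $\|\delta\|\le\ell\|e\|$ and $PF=Pr-C_q^\top Np(q)$. With $\bar q=C_q\bar x$, Young's inequality and Lemma \ref{lem2} give
\[
2(x-\bar x)^\top PF\le\nu\|x-\bar x\|_P^2+\big(\nu^{-1}\|r\|_P^2+6\|q\|_S^2\big)+\big(2\bar q^\top Np(\bar q)+6\|\bar q\|_S^2\big).
\]
By Lemma \ref{lem2}, the two brackets are nonnegative and are at most $D_0(x,e,w)$ and $D_0(\bar x,\bar e,\bar w)$, respectively. So \eqref{two} holds with $Q=\kappa P$ and $D=\kappa D_0$. The last two terms of \eqref{lmi} are nonnegative, so \eqref{diss} holds with $V=\|x\|_P^2$ and $\phi_1=0$. Theorem \ref{thm1} with $W_1=V$ gives \eqref{eiss}, with constants independent of $p$.

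Conversely, take $P$ from \eqref{C}. The left side of \eqref{C} does not depend on $\Pi p$. It is negative definite in $(x,p^\circ)$, because it can vanish only if $x=0$ and $p^\top M_{22}p=0$. Put $\vartheta=0$ in \eqref{lmi}. Choose $\alpha$ small, then $\mu$ and $d$ large, and then $\kappa$ large. By completion of squares, the form becomes negative definite in $(x,p^\circ,e,\delta,w)$. For any fixed $\nu$, the difference $D_0-\M$ is a quadratic form in these same variables. Therefore \eqref{lmi} holds for small $\vartheta>0$.
\end{proof}

\subsection{Observer-based Output Feedback PETC Design}

In configuration (b), the errors are $y_e=y-y_c$ and $x_e=\hat x-\hat x_c$. The error $y_e$ enters the argument of $p$, so a Lyapunov inequality that is quadratic in $y_e$ need not exist (see Example \ref{ex2}). The analysis uses the length of trajectories instead.

When all defects are at most one, write $N=\sum_jm_jn_j^\top$, summing over the blocks of defect one. Here $\|m_j\|=1$, $n_j\in\ker M_{22}$, and both vectors are supported on block $j$.

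\begin{assumption}\label{ass}
Conditions \eqref{C} and \eqref{O} hold, every block has defect at most one, $BK_2\Pi=0$, and the nonzero vectors among the $En_j$ are linearly independent.
\end{assumption}

The independence condition is automatic if at most one block has defect one, or if $E$ has full column rank.

\begin{theorem}\label{thm3}
Consider \eqref{plant} in configuration (b) under Assumption \ref{ass}, and let $\ell\ge0$. There exist $h_*,\sigma_*>0$, depending only on $\ell$ and on the data in \eqref{plant}, \eqref{C} and \eqref{O} other than $p$, with the following property. For all $h\in(0,h_*]$ and $\sigma\in[0,\sigma_*]$, the triggering functions
\[
\Gamma_y=\|y_e\|^2-\sigma^2\|y\|^2,\qquad\Gamma_u=\|x_e\|^2-\sigma^2\|\hat x\|^2
\]
render the closed loop exponentially ISS, uniformly over $\Pc_\ell$.
\end{theorem}

The proof uses two lemmas. The first is a continuous-time counterpart of the absolute convergence of relaxed projections \cite{gt}, and is akin to oscillation inequalities for the Skorokhod problem \cite{dw}. A direct proof is included.

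\begin{lemma}\label{lem3}
For each $H\succ0$ there is a constant $c_H$ with the following property. Let $K(t)\succeq0$ be diagonal, bounded and measurable, and let $\dot\zeta=-HK(t)\zeta+\varrho(t)$ on $[a,b]$, apart from finitely many jumps $\Delta\zeta$. Then
\[
\int_a^b\|K\zeta\|_1\le c_H\Big(\|\zeta(a)\|_1+\int_a^b\|\varrho\|_1+\sum\|\Delta\zeta\|_1\Big).
\]
\end{lemma}
\begin{proof}
Use induction on the dimension $n$, the case $n=0$ being empty. Let $c\ge1$ be a valid constant for all proper principal submatrices of $H$. By variation of constants, it suffices to treat $\varrho=0$, no jumps and $\zeta\ne0$. Put $\theta=K\zeta$ and $U=\|\zeta\|_{H^{-1}}$, so that $U\dot U=-\sum_i|\theta_i||\zeta_i|$. Fix $\varepsilon\in(0,1)$ with $4cn\varepsilon\|H\|_1\le1$.

At a time $t'$, let $z=\max_i|\zeta_i(t')|$. One of the $n$ intervals $(\varepsilon^{j+1}z,\varepsilon^jz)$, $0\le j<n$, contains none of the $|\zeta_i(t')|$. Let $l$ be its upper endpoint. Call an index large if $|\zeta_i(t')|\ge l$. There is at least one large index, and all others satisfy $|\zeta_i(t')|\le\varepsilon l$.

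Let $t''$ be the first time at which $\int_{t'}^{t''}\|\theta\|_1=\Lambda:=l/(2\|H\|_1)$, if there is one. Let $\Lambda_1$ be the part of this integral due to large indices. Large coordinates stay at least $l/2$ in modulus on $[t',t'']$, so
\[
\Lambda_1\le\frac{2U(t')}{l}\big(U(t')-U(t'')\big)\le c'\big(U(t')-U(t'')\big).
\]
Here $c'$ depends only on $H$, since $l\ge\varepsilon^{n-1}z$. The other coordinates form a smaller system forced by the large ones. By induction,
\[
\Lambda-\Lambda_1\le c\big(n\varepsilon l+\|H\|_1\Lambda_1\big)\le\Lambda/2+c\|H\|_1\Lambda_1 .
\]
Thus $\Lambda\le2c'(1+c\|H\|_1)(U(t')-U(t''))$.

Start at $a$ and repeat this construction. There are finitely many stages, because $\zeta$ is bounded away from zero and $\theta$ is bounded on $[a,b]$. The bounds for the complete stages telescope. The last, incomplete stage contributes at most $z/(2\|H\|_1)$, which is bounded by a constant times $U(a)$.
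\end{proof}

Under Assumption \ref{ass}, put $b_j=En_j/\|n_j\|^2$. By \eqref{match},
\begin{equation}\label{bj}
Pb_j=-C_q^\top m_j,\qquad P_ob_j=-\tilde C^\top m_j,\qquad E\Pi=\textstyle\sum_jb_jn_j^\top.
\end{equation}
Let $\mathcal L=\operatorname{range}C_q+\operatorname{range}\tilde C$. If $b_j=0$, then $m_j\perp\mathcal L$. Let $p^*$ be the vector of the numbers $p_j^*=n_j^\top p$ with $b_j\ne0$, and put $[p]=\|p^\circ\|+\|p^*\|$. Then $Ep$, and also $\M(q,p)$ for $q\in\mathcal L$, depend on $p$ only through $(p^\circ,p^*)$. In the rest of this subsection, $c$ denotes constants that depend only on the data named in Theorem \ref{thm3}.

\begin{lemma}\label{lem4}
Let Assumption \ref{ass} hold, let $p\in\Pc$, and let $(C_\bullet,P_\bullet)$ be $(C_q,P)$ or $(\tilde C,P_o)$. Suppose that
\[
\dot\chi=Ep(q)+\beta(t),\qquad q=C_\bullet\chi+o(t),
\]
on a compact interval $I$ of length at most $2$, where $o$ is piecewise constant with values in $\mathcal L$. If $\|\chi\|_I$, $\|\beta\|_I$, $\|o\|_I$ and the total variation of $o$ are at most $R$, then $\int_I\big([p(q)]+\|\dot\chi\|\big)\le cR$.
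\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1]$. Only constants written $c_\varepsilon$ depend on it. From $\M(q,p(q))\ge0$ and $q\in\mathcal L$ one obtains $\|p^\circ\|^2\le c\|q\|^2+c\|q\|\|p^*\|$, so
\begin{equation}\label{reg}
\|p^\circ\|\le\varepsilon\|p^*\|+c_\varepsilon R.
\end{equation}
For each $j$ with $b_j\ne0$, split $q_j$ into its coordinate $z_j$ along $m_j$ and its orthogonal part $z_j^\perp$. Define $\theta_j=p_j^*+(1+\|S\|+\varepsilon^{-2}\|S\|)z_j$. By \eqref{iqc} and \eqref{S}, the increments between any two arguments satisfy
\[
\delta z_j\,\delta\theta_j\ge(1+\varepsilon^{-2}\|S\|)(\delta z_j)^2-\|S\|\,\|\delta z_j^\perp\|^2.
\]
For fixed $z_j^\perp$, the function $\theta_j$ therefore increases in $z_j$ with slope at least one, and has a unique zero $\psi_j(z_j^\perp)$. Comparing two zeros shows that $\psi_j$ is $\varepsilon$-Lipschitz. Also $\psi_j(0)=0$.

Put $\zeta_j=z_j-\psi_j(z_j^\perp)$. Along the solution, $\theta=K(t)\zeta$ with $K(t)\succeq0$ diagonal and measurable. It is bounded because $p$ is locally Lipschitz. By \eqref{bj}, $m_i^\top C_\bullet b_j=-H_{ij}$, where $H_{ij}=b_i^\top P_\bullet b_j$. Independence of the $b_j$ gives $H\succ0$. Using \eqref{reg} and $|\frac{d}{dt}\psi_j(z_j^\perp)|\le c\varepsilon\|\dot\chi\|$, one finds that between the jumps of $o$
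\[
\dot\zeta=-HK(t)\zeta+\varrho,\qquad\|\varrho\|\le c\varepsilon\|\theta\|+c_\varepsilon R.
\]
The initial value and the jumps of $\zeta$ have total size at most $cR$. Lemma \ref{lem3} gives $\int_I\|\theta\|\le c\varepsilon\int_I\|\theta\|+c_\varepsilon R$. Choose $\varepsilon$ with $c\varepsilon\le\frac12$. The claim now follows from \eqref{reg} and the definition of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $h,\sigma\le1$ and $\eta=\sigma+\sqrt h$. Only the following properties of the triggering rules are used:
\[
\|y_e(t_k^+)\|\le\sigma\|y(t_k)\|,\qquad\|x_e(t_k^+)\|\le\sigma\|\hat x(t_k)\|,\qquad y_c\in\operatorname{range}C,
\]
and each jump of $y_c$ resets it to $y$. Any sampling time can therefore serve as the initial time. Fix $T$ in the interval of existence, and put $\bar w=\|w\|_{[0,T]}$ and $R=\|\xi\|_{[0,T]}+\bar w$. On $(0,T]$, the signals $y_c,\hat x_c,y_e,x_e$ and $Bu$ are bounded by $cR$. Let $p$ and $\hat p$ denote the values of the nonlinearity in the plant and in the observer.

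\emph{Step 1: length.} Let $I\subset[0,T]$ have length at most $2$. Lemma \ref{lem4} applies to the plant with $o=0$. Each jump of $y_c$ in $I$ after the first is the increment of $y$ between two consecutive transmissions in $I$. Hence $y_c$ has variation at most $cR$ on $I$. Since $L_1C=\tilde C-C_q$, the offset $o=-L_1y_c$ lies in $\mathcal L$, and Lemma \ref{lem4} applies to the observer too. Thus
\begin{equation}\label{len}
\int_I\big([p]+[\hat p]+\|\dot x\|+\|\dot{\hat x}\|\big)\le cR.
\end{equation}

\emph{Step 2: sampling errors.} One has $\|x_e(t)\|\le c\sigma R+\int_{\max\{0,t-h\}}^t\|\dot{\hat x}\|$. By Fubini's theorem and \eqref{len},
\begin{equation}\label{xe}
\int_I\|x_e\|\le c\eta R\qquad\text{if $I\subset[0,T]$ has length at most }1.
\end{equation}
For $y_e$ a pointwise bound is needed. Write $\dot x=f_0(x)+\beta_0$, where $f_0(x)=\bar Ax+\bar Ep(C_qx)$ and $\beta_0=B(k(\hat x_c)-k(x))+E_ww$. Then $\|\beta_0\|\le c(\|\hat e\|+\|x_e\|+\bar w)\le cR$. Applying \eqref{C} to increments gives
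\begin{equation}\label{contr}
2(x-\bar x)^\top P(f_0(x)-f_0(\bar x))\le-\alpha\|x-\bar x\|_P^2.
\end{equation}
Let $t=t_k+\tau\le T$ with $0<\tau\le h$. Comparing $x(\cdot+\tau)$ with $x(\cdot)$ by \eqref{contr} yields
\[
\|x(t)-x(t_k)\|_P\le\|x(t'+\tau)-x(t')\|_P+cR(t_k-t'),\qquad0\le t'\le t_k.
\]
If $t_k\ge\sqrt h$, average over $t'\in[t_k-\sqrt h,t_k]$. By \eqref{len}, the first term on the right has average at most $c\tau R/\sqrt h$. Hence $\|x(t)-x(t_k)\|\le c\sqrt hR$. If $t_k<\sqrt h$, then $t\le2\sqrt h$, and \eqref{contr} with $\bar x=0$ gives $\|x\|_{[0,t]}\le c\|x(0)\|+c\sqrt hR$. In both cases,
\begin{equation}\label{ye}
\|y_e(t)\|\le c\|\xi(0)\|\,\mathbf 1_{[0,2]}(t)+c\eta R.
\end{equation}

\emph{Step 3: decay.} The estimation error satisfies
\[
\dot{\hat e}=(A+L_2C)\hat e+E(p-\hat p)-L_2y_e+E_ww.
\]
The arguments of $p$ and $\hat p$ differ by $\tilde C\hat e-L_1y_e$, and $L_1y_e\in\mathcal L$. By \eqref{iqc},
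\[
0\le\M(\tilde C\hat e-L_1y_e,p-\hat p)\le\M(\tilde C\hat e,p-\hat p)+c\|y_e\|\big(R+[p]+[\hat p]\big).
\]
Together with \eqref{O}, this gives
\[
\tfrac{d}{dt}\|\hat e\|_{P_o}^2\le-\alpha\|\hat e\|_{P_o}^2+c\|y_e\|\big(R+[p]+[\hat p]\big)+cR\bar w.
\]
Integrate, splitting the convolution into unit intervals. By \eqref{len} and \eqref{ye},
$\|\hat e(t)\|^2\le cR(\ee^{-\alpha t}\|\xi(0)\|+\eta R+\bar w)$.
By \eqref{contr} and the bound on $\beta_0$,
\[
\tfrac{d}{dt}\|x\|_P^2\le-\tfrac\alpha2\|x\|_P^2+c\|\hat e\|^2+cR(\|x_e\|+\bar w).
\]
Integrating in the same way and using \eqref{xe}, one obtains a constant $c_1\ge1$, independent of $p,h,\sigma$ and $T$, such that
\begin{equation}\label{key}
\|\xi(t)\|^2\le c_1R\big(\ee^{-\alpha t/2}\|\xi(0)\|+\eta R+\bar w\big),\qquad0\le t\le T.
\end{equation}

\emph{Step 4: conclusion.} Choose $h_*,\sigma_*>0$ with $\sigma_*+\sqrt{h_*}\le1/(1024c_1^3)$, and put $X=\|\xi(0)\|+\bar w$. By \eqref{key}, $R^2\le4c_1R(X+\eta R)$, so $R\le8c_1X$. In particular, solutions are global.

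Choose $T_0$ with $128c_1^2\ee^{-\alpha T_0/2}\le1$. For $T\ge T_0$, \eqref{key} gives
\[
\|\xi(T)\|^2\le\tfrac18X^2+8c_1^2X\bar w\le\tfrac14X^2+c\bar w^2,
\]
so $\|\xi(T)\|\le\frac12\|\xi(0)\|+c\bar w$. Take $T\in[T_0,T_0+1]$ to be a multiple of $h$ and restart at $T,2T,\dots$. The bound $R\le8c_1X$ covers the intermediate times, and \eqref{eiss} follows.
\end{proof}

\begin{remark}
By Proposition \ref{prop}, the LMI of \cite[Theorem 4]{xta} implies the hypotheses of Theorem \ref{thm3}, once $p$ is restricted to $\mathcal L$. The numbers $h_*,\sigma_*$ can be traced through the proof, but they are conservative and are not given in closed form. When the conditions of \cite{xta} hold, their explicit values remain available by Remark \ref{rem1}.
\end{remark}

\subsection{Sharpness of the Defect Condition}

A multiplier of defect at least two admits arbitrarily fast rotations, which average out a held input. A related loss of stability under sample and hold is known for linear infinite-dimensional systems \cite{rt}.

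\begin{theorem}\label{thm4}
Let $\M$ be an admissible multiplier with one block, of defect at least two. There are a planar plant \eqref{plant} with $B=C=I$, a smooth $p\in\Pc$, and gains with $K_2=0$ and $L_1=0$, such that \eqref{C} and \eqref{O} hold and the following is true. For every $h>0$ and all triggering functions, both configurations have unbounded solutions with $w=0$.
\end{theorem}
\begin{proof}
Let $J_0$ be the Jacobian of some member of $\Pc$ at a point of differentiability. Then $\M(q,J_0q)\ge0$ for all $q$. Since $\operatorname{rank}N\ge2$, there are two-column matrices $U,Y$ with $\Pi U=U$, $NU=Y$ and $Y^\top Y=I$. Identify $\R^2$ with $\mathbb C$ and define
\[
\omega(r)=\ln(1+r^2),\qquad\Phi(x)=x-\mathrm i\,\omega(|x|)x,\qquad p(q)=J_0q+U\Phi(Y^\top q).
\]
At $|x|=r$, the symmetric part of the Jacobian of $\Phi$ is at least $(1-r\omega'(r)/2)I\succeq0$. So $\Phi$ is monotone. Increments satisfy $\M(\delta q,\delta p)=\M(\delta q,J_0\delta q)+2(Y^\top\delta q)^\top\delta\Phi\ge0$, and hence $p\in\Pc$.

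Take $C_q=Y$, $E=-Y^\top N$ and $A=2I+Y^\top NJ_0Y$. The plant becomes
\[
\dot x=(1+\mathrm i\,\omega(|x|))x+u.
\]
Take $K_1=-\kappa I$ and $L_2=-(2\kappa+1)I$. By \eqref{S}, conditions \eqref{C} and \eqref{O} hold with $P=P_o=I$ when $\kappa$ is large.

In configuration (b), let $\hat x(0)=0$. From $\frac d{dt}|\hat x|\le-2\kappa|\hat x|+\kappa|\hat x_c|+(2\kappa+1)|y_c|$ it follows that $\kappa\|\hat x\|_{[0,t]}\le(2\kappa+1)\|x\|_{[0,t]}$. In both configurations, $u$ is therefore constant on $(t_k,t_{k+1}]$, with
\begin{equation}\label{ub}
|u|\le(2\kappa+1)\|x\|_{[0,t_k]}.
\end{equation}
On this interval write $x=r\ee^{\mathrm i\theta}$ and $u\ee^{-\mathrm i\theta}=a+\mathrm ib$. Then $\dot r=r+a$, $\dot\theta=\omega+b/r$ and $\dot b=-a\dot\theta$, so
\begin{equation}\label{avg}
\frac d{dt}\Big(\ln r+\frac b{r\omega}\Big)=1-\frac{ab}{r^2\omega}-\frac{b(r+a)(\omega+r\omega')}{r^2\omega^2}.
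\end{equation}
Let $r_0=r(0)$. Suppose that $r(t_k)\ge r_0$ and $\|x\|_{[0,t_k]}\le2r(t_k)$, which is true for $k=0$. As long as $r\ge r(t_k)/2$, \eqref{ub} gives $|u|\le4(2\kappa+1)r$. Since $r\omega'<2$, integration of \eqref{avg} yields
\[
\Big|\ln\frac{r(t)}{r(t_k)}-(t-t_k)\Big|\le\frac{c(1+h)}{\omega(r_0/2)}\le\varepsilon:=\min\{h/2,1/4\}
\]
when $r_0$ is large, with $c$ depending only on $\kappa$. This keeps $r$ above $r(t_k)/2$, so the estimate holds on the whole interval. It gives $r(t_{k+1})\ge\ee^{h/2}r(t_k)$ and $r(t)\le\ee^{2\varepsilon}r(t_{k+1})\le2r(t_{k+1})$. By induction, $r(t_k)\ge\ee^{kh/2}r_0$ for all $k$.
\end{proof}

Theorems \ref{thm2}--\ref{thm4} together answer the second problem for one block and linear feedback.

\begin{corollary}
For an admissible multiplier with one block, the following are equivalent.
\begin{itemize}
\item[(i)] The defect is at most one.
\item[(ii)] For every plant \eqref{plant} with $p\in\Pc$, and all gains with $K_2=0$ that satisfy \eqref{C} and \eqref{O}, some sampling period and triggering functions render configuration (b) exponentially ISS.
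\end{itemize}
The same equivalence holds for configuration (a), with \eqref{O} omitted.
\end{corollary}

\begin{remark}
Some restriction on the feedback law is needed even for defect one. The plant $\dot x=x^3+u$ with $k(x)=-x-2x^3$ satisfies \eqref{C} with $\M=2qp$ and $P=1$. With the input held from $x_0>0$, the solution escapes to $-\infty$ within time $\int_{-\infty}^{x_0}(2x_0^3-x^3)^{-1}dx=O(x_0^{-2})$. No fixed period works globally.
\end{remark}

\section{Examples}

\begin{example}\label{ex1}
Consider
\[
\dot x=x-p(ax)+u+w,\qquad p(z)=\sinh z-z,\qquad a=2+\sin w,\qquad u=-2x_c.
\]
Here $F=G=r-p(ax)$ with $r=-x+2e+w$. For $a,\bar a\in[1,3]$ one has $\bar xp(ax)\le3xp(ax)+\bar xp(\bar a\bar x)$, as is seen by separating the cases $|\bar x|\le3|x|$ and $|\bar x|>3|x|$. So \eqref{two} holds with $Q=5$, $\nu=10$ and $D=20xp(ax)+r^2/2$.

Take $V=W_1=x^2$, $\alpha=0.5$ and $h=0.01$. Then $8h\,\ee^{2(\alpha+\nu)h}<0.1$, and
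\[
\dot V+0.1D=2xr+r^2/20\le-0.6x^2+4.6e^2+4.15w^2.
\]
Theorem \ref{thm1} with $s=0.005$ gives ISS for $\Gamma=0.4\,\ee^{0.005}e^2-0.005x^2$. The relative threshold is about $0.11$.

No choice of functions satisfies the earlier assumptions. For large $x>0$, put $p_3=p(3x)$ and $l=2p(x)$, so that $l/p_3\to0$.

At a fixed clock value, the assumption of \cite[Theorem 1]{xta} implies $V_1'(x)F+2\phi eF+\dot\phi e^2\le dw^2$ with $\phi>0$. Taking $w=\pi/2$ and $e=-\varepsilon p_3$, with a small fixed $\varepsilon>0$, gives $V_1'(x)\ge cp_3$ for some $c>0$. Taking $w=-\pi/2$ and $e=l$ gives $F\ge l$, and hence $V_1'(x)\le c'l$. These bounds are incompatible.

The emulation approach of \cite{carnevale,wang} permits nonquadratic error measures. It requires locally Lipschitz $V$ and $W$, with $W$ positive definite and radially unbounded, such that in particular
\[
W'(e)F\le LW(e)+H(x,e,w),\qquad V'(x)F\le\gamma^2W(e)^2-H(x,e,w)^2+\chi(w).
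\]
Here $L,H,\chi\ge0$, the first inequality holds for almost all $e$, and the second for almost all $x$. Let $x\to\infty$ with $\pm x$ nonexceptional, and put $\Lambda=\max\{0,V'(x),-V'(-x)\}$ and $\Omega=\max\{W(l),W(-l)\}$.

For $w=\pi/2$ and $|e|\le l$, one has $\mp F\in[p_3/2,2p_3]$ at the states $\pm x$. The two inequalities then give $|W'|\le cp_3^{-1}(W+\sqrt{1+\Lambda p_3})$ almost everywhere on $[-l,l]$. Since $W(0)=0$, Gronwall's inequality yields $\Omega^2\le o(1)(1+\Lambda l)$. For $w=-\pi/2$, one has $\pm F\ge l$ at the points $\pm(x,l)$, so $\Lambda l\le\gamma^2\Omega^2+\chi(-\pi/2)$. Therefore $\Omega\to0$, contradicting the radial unboundedness of $W$.
\end{example}

\begin{example}\label{ex2}
Consider the plant of FitzHugh--Nagumo type
\[
\dot x_1=2x_1-x_2-p(x_1)+u+w,\qquad\dot x_2=x_1-x_2,\qquad y=x_2,
\]
where $p$ is any locally Lipschitz nondecreasing function with $p(0)=0$. The multiplier $\M=2qp$ has defect one, and $S=0$. If $p$ is not globally Lipschitz, the LMIs of \cite{xta} are infeasible for all gains and all multipliers of $p$, by Proposition \ref{prop}.

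Let $K_1=(-3,0)$ and $K_2=0$. Then \eqref{C} holds with $P=I$ and $\alpha=2$. The bounds
\[
6x_1e_1\le x_1^2+9e_1^2,\qquad2x_1w\le\tfrac14x_1^2+4w^2,\qquad\|r\|^2\le6\|x\|^2+27e_1^2+3w^2
\]
show that \eqref{lmi} holds with $P=I$, $\alpha=0.5$, $\kappa=10$, $\nu=27$, $\vartheta=1$ and $d=5$. Since $0.64\,\ee^{0.44}<1$, Theorem \ref{thm2} allows
\[
h=0.008,\qquad\Gamma=0.64\,\ee^{0.004}\|e\|^2-0.004\|x\|^2.
\]
This single design works for every such $p$, including $q^3$ and $\sinh q$.

For output feedback, \eqref{O} holds with $L_1=-3$, $L_2=(-9,-3)^\top$, $\|x\|_{P_o}^2=(x_1-3x_2)^2+x_2^2$ and $\alpha=2$. So Theorem \ref{thm3} applies. The injection into $p$ cannot be omitted: by \eqref{match}, the first column of $P_o$ is $(1,L_1)^\top$, and \eqref{O} at $x=(1,0)^\top$ forces $L_1<-2$.

For this observer and $p(q)=q^3$, even the general result \cite[Theorem 2]{xta} does not apply. At $x_e=0$ and $w=0$, its flow inequality says that a polynomial in $y_e$ of degree at most three is nonpositive. The cubic coefficient is $\pm27\,\partial V_1/\partial\hat e_1$ and must vanish everywhere. Hence $V_1$ cannot be positive definite.
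\end{example}

\section{Conclusion}

This paper weakened the Lyapunov assumption for nonlinear PETC by bounding the sampling error with the energy dissipated over two periods. For incrementally quadratic systems with one multiplier block and linear feedback, every continuous-time LMI design has a globally exponentially ISS implementation exactly when the defect is at most one. Sufficiency was also proved for several blocks and globally Lipschitz feedback, under Assumption \ref{ass} in the observer-based case. The state feedback design is explicit. Computing practical periods and thresholds for the observer-based design at defect one remains open.

\begin{thebibliography}{99}
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Automatic Control}, vol. 52, 2007.
\bibitem{heemels} W. Heemels, M. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 58, 2013.
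\bibitem{wang} W. Wang, R. Postoyan, D. Ne\v{s}i\'c, and W. Heemels, ``Periodic event-triggered control for nonlinear networked control systems,'' \emph{IEEE Trans. Automatic Control}, vol. 65, 2020.
\bibitem{carnevale} D. Carnevale, A. R. Teel, and D. Ne\v{s}i\'c, ``A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems,'' \emph{IEEE Trans. Automatic Control}, vol. 52, 2007.
\bibitem{yu} H. Yu and T. Chen, ``Periodic event-triggered networked control systems subject to large transmission delays,'' \emph{IEEE Trans. Automatic Control}, 2023.
\bibitem{scheres} K. Scheres, V. Dolk, M. Chong, R. Postoyan, and W. Heemels, ``Distributed periodic event-triggered control of nonlinear multi-agent systems,'' arXiv:2202.06282.
\bibitem{borgers} D. Borgers, R. Postoyan, A. Anta, P. Tabuada, D. Ne\v{s}i\'c, and W. Heemels, ``Periodic event-triggered control of nonlinear systems using overapproximation techniques,'' \emph{Automatica}, vol. 94, 2018.
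\bibitem{borri} A. Borri, M. Di Ferdinando, and P. Pepe, ``Limited-information event-triggered observer-based control of nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 69, 2024.
\bibitem{etienne} L. Etienne, S. Di Gennaro, and J.-P. Barbot, ``Periodic event-triggered observation and control for nonlinear Lipschitz systems using impulsive observers,'' \emph{Int. J. Robust and Nonlinear Control}, vol. 27, 2017.
\bibitem{kk1} I. Karafyllis and C. Kravaris, ``Global stability results for systems under sampled-data control,'' arXiv:math/0612233.
\bibitem{kk2} I. Karafyllis and C. Kravaris, ``Global exponential observers for two classes of nonlinear systems,'' arXiv:1111.0794.
\bibitem{ac} B. A\c{c}\i kme\c{s}e and M. Corless, ``Observers for systems with nonlinearities satisfying incremental quadratic constraints,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{arcak} M. Arcak and P. Kokotovi\'c, ``Nonlinear observers: a circle criterion design and robustness analysis,'' \emph{Automatica}, vol. 37, 2001.
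\bibitem{xac} X. Xu, B. A\c{c}\i kme\c{s}e, and M. Corless, ``Observer-based controllers for incrementally quadratic nonlinear systems with disturbances,'' arXiv:1802.08813.
\bibitem{xta} X. Xu, A. M. Tahir, and B. A\c{c}\i kme\c{s}e, ``Periodic event-triggered control for incrementally quadratic nonlinear systems,'' arXiv:1810.12942.
\bibitem{bh} H. Brezis and A. Haraux, ``Image d'une somme d'op\'erateurs monotones et applications,'' \emph{Israel J. Mathematics}, vol. 23, 1976.
\bibitem{gt} C. S. G\"unt\"urk and N. T. Thao, ``Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements,'' \emph{J. Approximation Theory}, 2023.
\bibitem{dw} J. G. Dai and R. J. Williams, ``Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons,'' \emph{Theory of Probability and Its Applications}, vol. 40, 1995.
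\bibitem{rt} R. Rebarber and S. Townley, ``Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold,'' \emph{IEEE Trans. Automatic Control}, vol. 47, 2002.
\end{thebibliography}

\end{document}
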